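# Cut and Reroute: An O(C log C)-Approximation for Confluent Flows with Uniform Supplies

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow is *confluent* if each node forwards all of its traffic over one edge. We study confluent flows of minimum congestion in a directed network with $n$ nodes and $k$ sinks. Let $C$ and OPT be the optimal node congestions of splittable and confluent flows, respectively. For unit supplies, Chen, Rajaraman and Sundaram obtained congestion $O(C^2\log^3 n)$. The best published guarantee, due to Chen et al., is $(1+\ln k)C$.

Our main result is an algorithm for unit supplies that runs in expected polynomial time and achieves congestion $O(C\cdot \mathrm{OPT}+C^2\log C)$. Its approximation ratio, $O(C\log C)$, involves neither $n$ nor $k$. The ratio is constant for bounded $C$, and it is $o(\log k)$ whenever $C\log C=o(\log k)$. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $O(C^{1/2-\varepsilon})$.

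For arbitrary supplies, we show that a flow on paths of at most $D$ nodes can be made confluent at the cost of a factor $O(D\log D)$ in congestion. A factor $\Omega(D)$ is necessary.

## 1 Introduction

Picture two networks. *Scenario 1:* A city posts one evacuation sign at each intersection, and residents follow the signs to a shelter. Shelters are plentiful, so a good plan sends only a few blocks to each. *Scenario 2:* A utility installs millions of wireless meters, each of which relays readings to a single neighbor, together with one gateway for every few dozen meters. Both networks are huge, yet a good routing loads each destination lightly. The planner would like a guarantee that does not deteriorate as the network grows.

Both routings are *confluent flows*, whose study was begun by Chen, Rajaraman and Sundaram [3]. Given a directed network with supplies and $k$ sinks, one must choose a forest directed toward the sinks so as to minimize the largest supply collected by a sink. Write OPT for this minimum, and $C$ for the minimum node congestion when flow may split.

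The main theorem of [3] concerns uniform supplies, that is, one unit at every node. Each node independently selects an outgoing edge in proportion to an optimal splittable flow, and the resulting congestion is $O(C^2\log^3n)$ with high probability. This gives approximation ratio $O(C\log^3 n)$. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [2] later achieved congestion $(1+\ln k)C$ for arbitrary supplies.

Both analyses compare the output with $C$, and any such analysis must lose a logarithm: a binary tree with uniform supplies has $C<2$ and $\mathrm{OPT}>\log_2 k$ [3]. We get past this barrier by using a second lower bound, based on flows with short paths.

**Our results.** Throughout, $\log x$ means $\max\{1,\log_2x\}$. The algorithms in the first two items run in expected polynomial time, and their output always meets the stated bound.

- For uniform supplies in any directed network, we find a confluent flow of congestion $O(C\cdot\mathrm{OPT}+C^2\log C)$. This is an $O(C\log C)$-approximation (Section 3). To our knowledge, no constant ratio was known for bounded $C$. The ratio improves asymptotically on $1+\ln k$ when $C\log C=o(\log k)$. We claim no improvement on [2] for larger $C$.

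- For arbitrary supplies, a flow of congestion $c$ on paths with at most $D$ nodes can be turned into a confluent flow of congestion $O(cD\log D)$ (Section 4). The union of the paths may contain cycles and arbitrarily long paths. The bound is optimal up to the factor $\log D$.

- Under the randomized Exponential Time Hypothesis, the ratio for uniform supplies cannot be improved to $O(C^{1/2-\varepsilon})$. Under the same hypothesis, ratio $o(\log k)$ is impossible on the class of instances with $C\le(\log k)^{2+\varepsilon}$ (Section 2). Some restriction to small $C$ is therefore unavoidable.

- As a by-product, the unmodified algorithm of [3] has congestion $O(C^2\log n)$ with high probability for uniform supplies. For some optimal splittable flows its expected ratio is $\Omega(\sqrt n)$ (Section 3.6).

Our algorithm starts from the random forest of [3] and cuts every branch that has grown too long. A given node is very unlikely to be a cut point, so we can hope to connect all cut points to the sinks by short disjoint paths. In a large network this will fail in a few places, which we repair by local resampling. The main technical difficulty is that the load of a sink depends on unboundedly many random choices. We handle this by resampling only a few randomly chosen paths that contribute to a failure.

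**Related work.** In addition to the factor $1+\ln k$, the paper [2] proves that the gap between confluent and splittable flows can reach the $k$th harmonic number, and that approximation within $(\log_2k)/2$ is NP-hard. Its rounding theorem remains the one used in recent applications [1]. Golin, Khodabande and Qin [6] replace $n$ by the number of sources in the theorem of [3], and construct length-bounded confluent flows with polylogarithmic losses. Non-uniform capacities are studied in [12, 13]. If each node may use two outgoing edges, a constant factor suffices [4].

Bounds that depend on path length in place of network size are familiar in routing without confluence. They were obtained from the Lovász Local Lemma for packet scheduling [9] and for path selection [10]. Harris and Srinivasan [7] round a flow on paths of length $D$ to an unsplittable flow with loss $O(\log D/\log\log D)$. These results let paths meet and separate again, which confluence forbids.

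We use the resampling method of Moser and Tardos [11] in the partial form introduced in [7]. The idea of answering an overload by resampling a few random contributors also comes from [7]. The lower bounds in Section 2 adapt constructions of [3] and [2].

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and a set $T$ of $k$ sinks. No edge leaves a sink, and every node can reach a sink. Each node has a rational supply $d(v)\ge0$. The supplies are *uniform* if $d\equiv1$.

A flow assigns a value $f(u,v)\ge 0$ to each edge. The *congestion* of a node $v$ is $f(v)=d(v)+\sum_uf(u,v)$, and for $v\notin T$ it must equal the flow leaving $v$. The congestion of $f$ is $\max_{v\in V} f(v)$, sinks included. For a set or path $A$, we write $f(A)=\sum_{v\in A}f(v)$, and similarly for supplies.

**Definition 2.1** *A flow is* confluent *if no node has two outgoing edges with positive flow.*

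A forest that gives each node a route to a sink defines a confluent flow. Its congestion is the largest total supply of a tree. The single-sink problem with edge congestion reduces to this one by deleting the sink and making its in-neighbors sinks [3].

**Short flows.** Our second lower bound on OPT comes from the following notion.

**Definition 2.2** *A* $D$-short flow *$g$ is a list of simple paths $Y$ with values $g_Y>0$. Each path ends at a sink and has at most $D$ nodes, and the paths starting at $v$ have total value $d(v)$. The congestion of $v$ is $g(v)=\sum_{Y\ni v}g_Y$.*

A sink routes its own supply on a one-node path.

For $D\le n$, a $D$-short flow of minimum congestion, if one exists, can be found in polynomial time. Make copies $(v,1),\dots,(v,D)$ of each node, with an edge from $(u,i)$ to $(v,i+1)$ whenever $(u,v)\in E$. Put the supply of $v$ at $(v,1)$, and let all copies of sinks be sinks. A linear program minimizes the largest total congestion of the copies of a node. Decompose its solution into paths, project them to $G$, and erase loops.

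**A separation result.** The following instance is the binary tree of [3] with extra sources.

**Proposition 2.3** *For all integers $a,\ell\ge1$, there is a uniform-supply instance that has an $(\ell+1)$-short flow of congestion less than $2a$, and has $\mathrm{OPT}\ge a\ell$.*

**Proof:** Direct a complete binary tree with $\ell$ levels toward its leaves, which are the sinks. Give each tree node $a-1$ new in-neighbors. Splitting evenly produces congestion less than $a(1+\frac12+\frac14+\cdots)=2a$. In a confluent flow, the route from the root visits $\ell$ tree nodes and collects $a$ units at each. ■

**Hardness of approximation.** The randomized Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $j$ variables in time $O(2^{\delta j})$. The next statement, proved in Appendix B, uses the reduction of [2] with different parameters.

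**Proposition 2.4** *Assume randomized ETH and fix $\varepsilon>0$. For uniform supplies, no algorithm with expected polynomial running time has ratio $O(C^{1/2-\varepsilon})$. Nor does any such algorithm have ratio $o(\log k)$ on all instances with $C\le(\log k)^{2+\varepsilon}$.*

**Partial resampling.** Let $(Z_v)_{v\in V}$ be independent random variables with finite ranges. Consider a finite family of *certificates*. Each certificate $W$ has a nonempty *scope* $V(W)\subseteq V$, an event $A_W$ determined by the variables in its scope, and a number $q(W)>0$. Put
$$\gamma(W)=q(W)\Pr[A_W].$$

A *resampling procedure* first draws all the variables. In each step it inspects their current values and either stops or uses fresh randomness to choose a certificate whose event holds. It then redraws the variables in the scope of that certificate. We require two properties of every step.

- **(R1)** Each certificate $W$ is chosen with probability at most $q(W)$.
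- **(R2)** Some node lies in the scope of every certificate that has positive probability of being chosen in that step.

**Lemma 2.5** *Suppose that numbers $\mu_v>0$ satisfy, for every node $u$,*
$$\sum_{W:\,u\in V(W)}\gamma(W)\prod_{v\in V(W)}(1+\mu_v)\le\mu_u .$$
*Then a resampling procedure satisfying (R1) and (R2) chooses at most $\sum_u\mu_u$ certificates in expectation.*

This is a variant of [7, Theorem 2.6]. Since our formulation differs, Appendix A gives a full proof.

## 3 Multi-sink confluent flow with uniform supplies

In this section we prove our main theorem.

**Theorem 1** *For uniform supplies, a confluent flow of congestion $O(C\cdot\mathrm{OPT}+C^2\log C)$ can be found in expected polynomial time.*

Since $C\le\mathrm{OPT}$, we obtain the following.

**Corollary 1.1** *The uniform-supply confluent flow problem has an $O(C\log C)$-approximation algorithm with expected polynomial running time.*

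We derive Theorem 1 from a rounding theorem that combines two flows, one with low congestion and one with short paths.

**Theorem 2** *Let every node have a supply $w(v)>0$, and let $\rho,\beta,D\ge1$. Suppose that we are given*

1. *an acyclic flow $f$ for $w$ with $f(v)\le\min\{1,\rho\, w(v)\}$ for all $v$, and*
2. *a $D$-short flow $g$ for $w$ with $g(v)\le\beta\, w(v)$ for all $v$.*

*Then a confluent flow for $w$ of congestion $4D+O(\rho\log(\rho\beta D))$ can be found in expected polynomial time.*

We work in the setting of Theorem 2 through Section 3.4. We call $w(v)$ the *weight* of $v$, and note that $w(v)\le f(v)\le1$. Each node $v$ has a variable $Z_v$ made of the following independent choices.

- If $v\notin T$, a successor $X_v$, equal to $z$ with probability $p(v,z)=f(v,z)/f(v)$. This is the rounding of [3].
- A *mark*, present with probability $m(v)$. Here $m(v)=w(v)$ for $v\notin T$, and $m(v)=1$ for $v\in T$.
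- A path $Y_v$ of $g$ starting at $v$, equal to $Y$ with probability $g_Y/w(v)$.

For a path $Y$ of $g$ starting at $r$, let $\kappa(Y)$ be the probability that $r$ is marked and $Y_r=Y$. Thus $\kappa(Y)=g_Y$ if $r\notin T$, and $\kappa(Y)=1$ otherwise. It follows that
$$\sum_{Y\text{ starts at }r}\kappa(Y)=m(r),\qquad \sum_{Y\ni z}\kappa(Y)\le2\beta\,m(z). \tag{1}$$
Indeed, the second sum equals $g(z)$ if $z\notin T$, and it is at most $g(z)+1\le\beta+1$ if $z\in T$.

Sections 3.1 and 3.2 analyze the forest formed by the successors, using only $f$. Section 3.3 describes the algorithm, and Section 3.4 shows that it stops quickly. Section 3.5 completes both proofs.

### 3.1 Bounding the weight of paths

An *$f$-path* is a path, possibly a single node, whose edges carry positive flow in $f$. It is *selected* if $X_u=v$ for each of its edges $(u,v)$. This happens with probability $p(P)=\prod_{(u,v)\in P}p(u,v)$. The *walk* from $v$ is the selected path from $v$ to a sink. Define
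$$\nu(P)=w(\mathrm{first}(P))\,p(P).$$
The sums below range over $f$-paths. Part (b) is a weighted form of the height argument in [3, Lemma 4.1].

**Lemma 3.1** *For every node $v$ and every $x\ge0$:*

*(a) $\displaystyle\sum_{P\text{ ends at }v}\nu(P)=f(v)$;*

*(b) $\displaystyle\sum_{P\text{ ends at }v,\ w(P)\ge x}\nu(P)\le2e^{-x/2}f(v)$;*

*(c) $\displaystyle\sum_{P\ni v,\ w(P)\le x}\nu(P)\,m(\mathrm{last}(P))\le(x+1)f(v)$.*

**Proof:** We prove (a) and (b) by induction in topological order. The sum in (a) equals $w(v)+\sum_up(u,v)f(u)=f(v)$.

For (b), let $\sigma(v)$ be the sum of $\nu(P)e^{w(P)/2}$ over the paths ending at $v$. It suffices to show $\sigma(v)\le2f(v)$. Using the induction hypothesis and then $f(v)\le1$,
$$\begin{aligned}
\sigma(v)&=e^{w(v)/2}\Big(w(v)+\sum_up(u,v)\sigma(u)\Big)\\
&\le e^{w(v)/2}\big(2f(v)-w(v)\big)\\
&\le2f(v)\,e^{w(v)/2}\big(1-w(v)/2\big)\le2f(v).
\end{aligned}$$

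For (c), split $P$ into a path $P'$ ending at $v$ and a path $P''$ starting at $v$. Then $\nu(P)=\nu(P')p(P'')$ and $w(P'')\le x$. Consider the longest prefix of the walk from $v$ that has weight at most $x$. The sum of $p(P'')m(\mathrm{last}(P''))$ over all $P''$ of weight at most $x$ is the expected total of $m$ on this prefix. The prefix contains at most one sink, so that total is at most $x+1$. Now sum over $P'$ using (a). ■

### 3.2 Bounding the load attracted by a set

For $A\subseteq V$, let $N(A)$ be the total weight of the nodes whose walks meet $A$. Observe that $N(A)$ depends only on the successors of nodes outside $A$.

**Lemma 3.2** *For every $A\subseteq V$ and $x\ge0$, we have $\Pr[N(A)\ge2f(A)+4\rho x]\le e^{-x}$.*

**Proof:** Examine the nodes in reverse topological order, revealing each successor in turn. At any moment, let $S$ be the set of examined nodes whose walks meet $A$. Let $\phi$ be the total flow on edges from unexamined nodes into $S$, and let $A'$ be the unexamined part of $A$. The quantity
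$$\Psi=w(S)+2\phi+2f(A')$$
starts at $2f(A)$ and ends at $N(A)$. We show that $e^{\lambda\Psi}$ is a supermartingale for $\lambda=1/(4\rho)$. The lemma then follows from Markov's inequality.

Let $u$ be the next node examined, and let $\theta f(u)$ be the flow from $u$ into $S$. Examining $u$ removes $\theta f(u)$ from $\phi$. If $u$ joins $S$, then $w(S)$ gains $w(u)$ and $\phi$ gains $f(u)-w(u)$.

If $u\in A$, then $u$ joins $S$ and leaves $A'$, so $\Psi$ changes by $-w(u)-2\theta f(u)\le0$. If $u\notin A$, then $u$ joins $S$ with conditional probability $\theta$, which is zero for a sink. Put $y=\lambda(2f(u)-w(u))\in[0,\frac12]$. The change $\Delta\Psi$ satisfies
$$E\big[e^{\lambda\Delta\Psi}\big]=e^{-2\lambda\theta f(u)}\big(1+\theta(e^y-1)\big)\le\exp\big(\theta(y+y^2-2\lambda f(u))\big).$$
Finally, $y+y^2-2\lambda f(u)\le4\lambda^2f(u)^2-\lambda w(u)\le0$, because $f(u)^2\le f(u)\le\rho w(u)$. ■

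**Corollary 3.2.1** *For every integer $i\ge1$, we have $E[N(A)^i]\le(2f(A)+4\rho i)^i$.*

**Proof:** By Lemma 3.2, the $i$th moment of $\max\{0,N(A)-2f(A)\}$ is at most $(4\rho)^i\,i!\le(4\rho i)^i$. Apply Minkowski's inequality. ■

### 3.3 Cutting and rerouting

Let $h\ge4$ be the smallest integer with
$$e^{h/2}\ge100\,\rho\beta D\,h^4, \tag{2}$$
so that $h=O(\log(\rho\beta D))$. Set
$$H=2h+3,\qquad L=4D+4\rho H+8\rho h.$$

Given values of all the variables, scan the non-sink nodes in topological order. Declare $r$ a *cut node* if it is marked and some selected path of weight at least $h+1$ ends at $r$ and contains no earlier cut node. Fix one such path $P_r$.

The paths $P_r$ are pairwise disjoint. Two selected paths that meet continue together until one of them ends, and $P_r$ contains no cut node other than $r$.

The algorithm looks for three kinds of defects, in order.

> **Defect 1.** Some selected path of weight at least $h+1$ has no marked node.

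**Lemma 3.3** *Suppose that there is no defect 1. Then a selected path with no cut node, except possibly its last node, has weight at most $H$.*

**Proof:** Delete the last node, which has weight at most 1. Then delete the longest prefix of weight less than $h+1$. Each remaining node is a non-sink at the end of a selected path of weight at least $h+1$ that is free of cut nodes. Since it is not a cut node, it is unmarked. The remaining nodes therefore have total weight less than $h+1$. ■

> **Defect 2.** The paths $Y_r$ and $Y_{r'}$ of two distinct cut nodes share a node.

Suppose that neither defect is present. The *trunks* are the paths $Y_r$ of the cut nodes, together with the one-node paths $Y_t$ of the sinks $t$ that lie on none of these. The trunks are disjoint, each begins at a marked node, and exactly one ends at each sink.

Let each non-sink node on a trunk forward along that trunk, and let every other non-sink node $v$ forward to $X_v$. The supply of $v$ then follows a selected path $R_v$ to the first trunk node on its walk, and follows that trunk to a sink. This is a confluent flow. All cut nodes lie on trunks, so Lemma 3.3 gives $w(R_v)\le H$.

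The *load* of a trunk is the total weight of the nodes $v$ for which $R_v$ ends on it. The congestion of the confluent flow is the largest load.

> **Defect 3.** Some trunk has load greater than $L$.

To repair defects we need one more operation. The *head* of a path of weight at least $h+1$ is its shortest prefix of weight at least 1. To *trim* the path, choose a node $v$ of the head with probability proportional to its weight, and delete the nodes before $v$. Each $v$ is chosen with probability at most $w(v)$. The deleted nodes have total weight less than 1, and the last node of the head always survives.

---

**CutAndReroute.** Draw all variables $Z_v$. While there is a defect, pick one of the lowest-numbered kind by a fixed deterministic rule, and repair it as follows.

1. *An unmarked path.* Trim it, and let $P$ be the shortest prefix of the result that has weight at least $h$. Redraw $Z_v$ for $v\in P$.
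2. *Cut nodes $r,r'$ whose paths $Y_r,Y_{r'}$ meet.* Trim $P_r$ and $P_{r'}$ independently, obtaining $P$ and $P'$. Redraw $Z_v$ for $v\in P\cup P'$.
3. *An overloaded trunk $Y_r$.* Choose $v_1,\dots,v_h$ independently among the nodes that contribute to its load, with probabilities proportional to weight. Redraw $Z_v$ for $v\in\{r\}\cup R_{v_1}\cup\dots\cup R_{v_h}$.

When no defect remains, output the confluent flow described above.

*Figure 1: The rounding algorithm. Cut nodes and trunks are recomputed after each repair.*

---

### 3.4 Bounding the number of repairs

We view the algorithm as a resampling procedure with three types of certificates.

**Type 1** is an $f$-path $P$ of weight at least $h$, all of whose proper prefixes have weight less than $h$. The event is that $P$ is selected and has no marked node. The scope is $P$, and $q=w(\mathrm{first}(P))$.

**Type 2** is a tuple $(P,Y,P',Y')$. Here $P$ and $P'$ are disjoint $f$-paths with weights in $[h,H]$, ending at nodes $r$ and $r'$. The paths $Y$ and $Y'$ of $g$ start at $r$ and $r'$ and share a node. The event is that $P$ and $P'$ are selected, $r$ and $r'$ are marked, $Y_r=Y$, and $Y_{r'}=Y'$. The scope is $P\cup P'$, and $q=w(\mathrm{first}(P))\,w(\mathrm{first}(P'))$.

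**Type 3** is a tuple $(Y,P_1,\dots,P_h)$. Here $Y$ is a path of $g$, starting at a node $r$. Each $P_i$ is an $f$-path of weight at most $H$ whose last node is its only node on $Y$. The event is that $r$ is marked, $Y_r=Y$, and all the $P_i$ are selected. The scope is $\{r\}\cup P_1\cup\dots\cup P_h$, and $q=L^{-h}\prod_iw(\mathrm{first}(P_i))$.

By Lemma 3.3 and the properties of trimming, each repair redraws the scope of a certificate of the corresponding type whose event holds. Property (R1) follows from the trimming probabilities for types 1 and 2. For type 3 it holds because the load exceeds $L$. For (R2), the common node is the last node of the head for type 1, and it is $r$ for types 2 and 3.

**Lemma 3.4** *For every node $u$,*
$$\sum_{W:\,u\in V(W)}\gamma(W)\le10\,\rho\beta D\,h^2e^{-h/2}\,w(u).$$

**Proof:** We bound the contribution of each type.

*Type 1.* Since $m\ge w$, we have $\gamma(P)=\nu(P)\prod_{v\in P}(1-m(v))\le\nu(P)e^{-h}$. Fix the part of $P$ that ends at $u$. Among its continuations to a certificate of type 1, none is a proper prefix of another. Their probabilities of being selected therefore sum to at most 1. By Lemma 3.1(a), the contribution is at most
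$$e^{-h}f(u). \tag{3}$$

*Type 2.* Here $\gamma=\nu(P)\kappa(Y)\nu(P')\kappa(Y')$. By symmetry we may assume $u\in P$, at the cost of a factor 2. We sum over $P'$, $Y'$, $Y$ and $P$, in that order.

For fixed $Y'$, Lemma 3.1(b) bounds the sum of $\nu(P')$ by $2e^{-h/2}$. For fixed $Y$, which has at most $D$ nodes, (1) bounds the sum of $\kappa(Y')$ by $2\beta D$. For fixed $P$, the sum of $\kappa(Y)$ is at most $m(\mathrm{last}(P))$. Lemma 3.1(c) now bounds the contribution by
$$8\beta D(H+1)e^{-h/2}f(u). \tag{4}$$

*Type 3.* Corollary 3.2.1 and the choice of $L$ give
$$E[N(A)^i]\le(L/2)^i\qquad\text{whenever } f(A)\le D+\rho H\text{ and }1\le i\le h. \tag{5}$$
Fix $Y$, and call an $f$-path *admissible* if it has weight at most $H$ and its last node is its only node on $Y$. At most one selected admissible path starts at any given node. Hence, for every outcome,
$$\sum_{P\text{ admissible}}w(\mathrm{first}(P))\,\mathbf 1[P\text{ is selected}]\le N(Y). \tag{6}$$

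First consider the certificates whose scope contains $u$, but in which $u$ lies on no $P_i$. Then $u=r$. Moreover $u$ is not a sink, for otherwise $Y$ would consist of $u$ alone and every $P_i$ would end at $u$. By (6), (5) and (1), these certificates contribute at most
$$\sum_{Y\text{ starts at }u}\kappa(Y)L^{-h}E[N(Y)^h]\le2^{-h}w(u)\le 2^{-h}f(u). \tag{7}$$

In the remaining certificates we may assume $u\in P_1$, at the cost of a factor $h$. Fix $Y$ and $P_1$. By (6), the sum of $\gamma$ over $P_2,\dots,P_h$ is at most
$$\kappa(Y)\,\nu(P_1)\,L^{-h}\,E\big[N(Y)^{h-1}\mid P_1\text{ is selected}\big].$$
We have $N(Y)\le N(Y\cup P_1)$, and the latter variable is independent of the event that $P_1$ is selected. Also $f(Y\cup P_1)\le D+\rho H$. By (5), the displayed expression is at most $\kappa(Y)\nu(P_1)2^{1-h}/L$.

Now sum over the paths $Y$ containing $\mathrm{last}(P_1)$ using (1), and then over $P_1$ using Lemma 3.1(c). Since $L\ge4$, the contribution is at most
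$$h\beta(H+1)2^{-h}f(u). \tag{8}$$

Finally, add (3), (4), (7) and (8). We have $2^{-h}\le e^{-h/2}$, and $H+1\le3h$ because $h\ge4$. The total is at most
$$(2+24\beta Dh+3\beta h^2)\,e^{-h/2}f(u)\le10\beta Dh^2e^{-h/2}f(u).$$
The lemma follows from $f(u)\le\rho w(u)$. ■

### 3.5 Completing the proofs

**Proof of Theorem 2:** Set $\mu_v=w(v)/(3h^2)$. Every scope has weight at most $hH+1\le3h^2$, so $\prod_{v\in V(W)}(1+\mu_v)\le e$. By Lemma 3.4 and (2),
$$\sum_{W:\,u\in V(W)}\gamma(W)\prod_{v\in V(W)}(1+\mu_v)\le\frac{e\,w(u)}{10h^2}\le\mu_u .$$
Lemma 2.5 bounds the expected number of repairs by $\sum_u\mu_u\le n$.

Cut nodes and defects can be found in polynomial time, because there are at most $n^2$ selected paths. All random choices have explicitly given rational distributions. When the algorithm stops, its output has congestion at most $L=4D+O(\rho\log(\rho\beta D))$. ■

**Proof of Theorem 1:** Compute a splittable flow of congestion $C$ and cancel its cycles. Also compute the smallest integer $B$ for which there is a $B$-short flow of congestion at most $B$, together with such a flow.

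Each tree of an optimal confluent flow has at most OPT nodes, so that flow is OPT-short. Hence $C\le B\le\mathrm{OPT}$.

Divide the supplies and both flows by $C$. The hypotheses of Theorem 2 hold with $w\equiv1/C$, $\rho=C$ and $\beta=D=B$. After scaling back, the congestion of the output is at most
$$4CB+O(C^2\log B).$$
Since $\log B\le\log C+B/C$, this is $O(CB+C^2\log C)$, and the theorem follows. ■

Taking $\ell=a$ in Proposition 2.3 gives $a\le C\le B\le2a$ and $\mathrm{OPT}\ge CB/4$. Thus any analysis that uses $B$ as its lower bound must lose a factor $\Omega(C)$.

### 3.6 Bounds for independent rounding alone

Lemma 3.2 also sharpens the analysis of the original algorithm, which simply outputs the successors $X_v$. For that algorithm, [3] proves an upper bound of $O(C^2\log^3n)$ on the congestion and a lower bound of $\Omega(n^{1/4})$ on the ratio.

**Proposition 3.5** *For uniform supplies and $0<\delta<1$, independent rounding of an acyclic flow of congestion $C$ has congestion at most $2C+4C^2\ln(k/\delta)$ with probability at least $1-\delta$. For every even $C$, there is an instance with $n=C^2$ and $\mathrm{OPT}=C$, and an optimal splittable flow on it, for which the expected congestion is at least $C^2/12$.*

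**Proof:** For the upper bound, scale by $1/C$. Apply Lemma 3.2 to each sink with $\rho=C$ and $x=\ln(k/\delta)$, and take a union bound.

For the lower bound, take $C$ layers of $C$ nodes, with all edges from each layer to the next. The last layer consists of the sinks. Every flow has congestion at least $n/k=C$. Both even splitting and routing along $C$ disjoint paths attain this value.

Round the evenly split flow. Two walks that start in the first $C/2$ layers reach the same sink with probability at least $1-(1-1/C)^{C/2}>1/3$. The expected sum of the squared sink loads is therefore at least $n^2/12$. That sum never exceeds $n$ times the largest load. ■

## 4 Multi-sink confluent flow with arbitrary supplies

Theorem 2 requires the supply of each node to be comparable to its congestion. For a short flow, this can be arranged by adding supply.

**Theorem 3** *For arbitrary supplies, given a $D$-short flow of congestion $c$, a confluent flow of congestion $O(cD\log D)$ can be found in expected polynomial time. For each integer $D\ge2$, there are instances on which congestion $c(D-1)/2$ is necessary.*

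**Proof:** Let $g$ be the given flow. Delete all nodes with $g(v)=0$, since they have no supply and lie on no path of $g$. For each path $Y$ of $g$ and each node $v\in Y$, send an additional $g_Y/D$ units along the suffix of $Y$ that starts at $v$. The result is a $D$-short flow $g'$ for the supplies
$$d'(v)=d(v)+g(v)/D>0.$$
Each path has at most $D$ suffixes, so
$$g'(v)\le2g(v)\le\min\{2c,\ 2D\,d'(v)\}.$$

Cancel cycles in the edge flow of $g'$ to obtain an acyclic flow $f$ with $f(v)\le g'(v)$. After dividing by $2c$, Theorem 2 applies to $f$ and $g'$ with $\rho=\beta=2D$. It returns a forest that routes $d'$ with congestion $O(cD\log D)$. The same forest routes $d\le d'$ with no greater congestion.

The lower bound is Proposition 2.3 with $\ell=D-1$. ■

Applying the theorem to an optimal $D$-short flow for each feasible $D\le n$, and keeping the best output, gives the following.

**Corollary 3.1** *For arbitrary supplies, there is an expected polynomial-time algorithm with ratio $O(D\log D)$ on every instance that has an optimal confluent flow whose routes have at most $D$ nodes.*

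The routes of the output may have more than $D$ nodes.

## 5 Discussion

Two gaps remain. The worst-case loss in making a $D$-short flow confluent lies between $\Omega(D)$ and $O(D\log D)$. Our extra logarithm comes from letting branches grow to weight $h$, which is what makes cut nodes rare enough. A first stage with a lighter tail than independent rounding might remove it.

For uniform supplies, and under randomized ETH, the best exponent of $C$ in a polynomial-time approximation ratio lies between $1/2$ and $1$. By Proposition 2.3, an exponent below 1 would require a stronger lower bound on OPT than short flows provide.

It would also be interesting to derandomize the algorithm, and to carry out its repairs in a distributed fashion.

## References

[1] S. Atalig, M. Chrobak, P. Kolman, and H. R. Tiwary. Sublinear approximations for spanning tree congestion. arXiv:2611.06209, 2026.

[2] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54(4), 2007.

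[3] J. Chen, R. Rajaraman, and R. Sundaram. Meet and merge: Approximation algorithms for confluent flows. In *Proceedings of STOC*, 2003.

[4] P. Donovan, F. B. Shepherd, A. Vetta, and G. Wilfong. Degree-constrained network flows. In *Proceedings of STOC*, 2007.

[5] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

[6] M. J. Golin, H. Khodabande, and B. Qin. Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems. In *Proceedings of ISAAC*, 2017. arXiv:1709.10307.

[7] D. G. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. *Journal of the ACM*, 66(5), 2019. arXiv:1406.5943.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

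[9] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2):167–186, 1994.

[10] T. Leighton, S. Rao, and A. Srinivasan. Multicommodity flow and circuit switching. In *Proceedings of the 31st Hawaii International Conference on System Sciences*, 1998.

[11] R. A. Moser and G. Tardos. A constructive proof of the general Lovász Local Lemma. *Journal of the ACM*, 57(2), 2010.

[12] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. *Theory of Computing*, 13(20):1–25, 2017.

[13] F. B. Shepherd, A. Vetta, and G. Wilfong. Polylogarithmic approximations for the capacitated single-sink confluent flow problem. In *Proceedings of FOCS*, 2015.

## A Proof of the resampling lemma

We prove Lemma 2.5 by the witness-tree method of [11, 7]. Draw in advance a table of independent copies $Z_v^0,Z_v^1,\dots$ of each variable, and let $Z_v^i$ be the value of $Z_v$ after it has been redrawn $i$ times. Let $W_i$ be the certificate chosen in step $i$.

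**Witness trees.** The tree of step $t$ begins as a root labeled $W_t$. For $i=t-1,\dots,1$, check whether $V(W_i)$ meets the scope of a label already in the tree. If so, attach a vertex labeled $W_i$ as a child of a deepest such vertex. Otherwise skip step $i$.

If two vertices have intersecting scopes, the one from the earlier step is strictly deeper. In particular, siblings have disjoint scopes.

For a vertex $a$ with label $W_a$ and a node $v\in V(W_a)$, let $c_a(v)$ be the number of vertices deeper than $a$ whose scopes contain $v$. This number is determined by the labeled tree. Every earlier step that redrew $Z_v$ appears in the tree, so $Z_v$ had been redrawn exactly $c_a(v)$ times before the step of $a$. It follows that different steps have different trees, since either the root labels or the counts at the root differ.

**The probability of a tree.** Fix a labeled tree $\tau$ that can occur. We claim that it occurs with probability at most $\prod_{a\in\tau}\gamma(W_a)$.

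If $\tau$ occurs, then for each $a$ the event $A_{W_a}$ holds for the table entries $Z_v^{c_a(v)}$, $v\in V(W_a)$. Different vertices use disjoint sets of entries. The table therefore meets this condition with probability $\prod_a\Pr[A_{W_a}]$.

Now fix the table. Call a step a *chance* for $a$ if two conditions hold at its start: each $Z_v$ with $v\in V(W_a)$ has been redrawn exactly $c_a(v)$ times, and $W_a$ has positive probability of being chosen. By (R2), such a step redraws some variable of $V(W_a)$, whichever certificate it chooses. Hence each $a$ has at most one chance. If $\tau$ occurs, then each $a$ has a chance, and $W_a$ is chosen at that chance.

Let $\Phi_i$ be the product, over the vertices $a$ that have had their chance in the first $i$ steps, of
$$\frac{\mathbf 1[W_a\text{ was chosen at the chance of }a]}{q(W_a)}.$$
We keep $\Phi_i$ constant after the procedure stops.

If a step is a chance for exactly one vertex, (R1) shows that the new factor has conditional expectation at most 1. Vertices with equal labels have different counts, so they cannot share a chance. A step that is a chance for several vertices therefore makes the product zero.

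Thus $\Phi_i$ is a nonnegative supermartingale with $\Phi_0=1$. If $\tau$ occurs, it eventually stays at $\prod_a1/q(W_a)$. By Fatou's lemma, the conditional probability that $\tau$ occurs is at most $\prod_aq(W_a)$. This proves the claim.

**Summing over trees.** Consider labeled trees in which siblings have disjoint scopes and the scope of each child meets that of its parent. Let $S_j(W)$ be the sum of $\prod_a\gamma(W_a)$ over such trees with root label $W$ and at most $j$ levels, so that $S_0(W)=0$.

Fix an order on $V$. Map each child of the root to the first node of $V(W)$ in its scope. This map is injective, so
$$S_{j+1}(W)\le\gamma(W)\prod_{v\in V(W)}\Big(1+\sum_{W':\,v\in V(W')}S_j(W')\Big).$$
Induction and the hypothesis of the lemma give $S_j(W)\le\gamma(W)\prod_{v\in V(W)}(1+\mu_v)$ for all $j$.

The number of certificates chosen equals the number of trees that occur. Since scopes are nonempty, its expectation is at most
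$$\sum_W\gamma(W)\prod_{v\in V(W)}(1+\mu_v)\le\sum_u\mu_u.\qquad■$$

## B Proof of the hardness result

We prove Proposition 2.4. In the problem 2DIRPATH, we are given a directed graph $\Gamma$ on $n_0$ nodes with distinct terminals $s_1,t_1,s_2,t_2$. The question is whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

The reduction from 3-SAT in [5] uses one constant-size switch per occurrence of a literal, so $n_0$ is linear in the size of the formula. With the sparsification lemma [8], randomized ETH therefore excludes a bounded-error algorithm for 2DIRPATH running in time $2^{o(n_0)}$.

**The construction.** Delete the nodes of $\Gamma$ that can reach neither $t_1$ nor $t_2$. If this deletes $s_1$ or $s_2$, the answer is no. Assume without loss of generality that $\varepsilon<1/2$, and set
$$\ell=\lceil n_0^{1-\varepsilon/2}\rceil,\qquad a=\ell n_0.$$

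Following [2], arrange copies of $\Gamma$ in a complete binary tree with $\ell$ levels. In each copy above the bottom level, add an edge from $t_1$ to the node $s_1$ of the left child, and an edge from $t_2$ to the node $s_1$ of the right child. In each bottom copy, join $t_1$ and $t_2$ to two separate new sinks. In every copy, give $s_2$ and $t_2$ each $a$ new in-neighbors. All supplies are 1. The network has $k=2^\ell$ sinks and size $2^{o(n_0)}$.

**If the disjoint paths exist,** route along them and along the two exit edges in every copy. Attach the other nodes of each copy to the two paths by a forest. At most $2a+n_0$ units leave a copy through $t_2$. The amount leaving through $t_1$ exceeds the amount entering from the parent copy by at most $n_0$. Hence
$$C\le\mathrm{OPT}\le2a+\ell n_0+1\le4a.$$

**If they do not exist,** take any confluent flow and follow the route from $s_1$ in the top copy. This route passes through $\ell$ copies, entering each at $s_1$. If it leaves a copy through $t_2$, it collects the $a$ new in-neighbors of $t_2$. If it leaves through $t_1$, then the route from $s_2$ meets it inside the copy, since otherwise the two routes would give the disjoint paths. In that case it collects the $a$ new in-neighbors of $s_2$. Hence $\mathrm{OPT}\ge a\ell$.

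Consequently, an algorithm whose ratio is less than $\ell/4=(\log_2k)/4$ on the yes-instances decides 2DIRPATH. We stop it after three times its bound on the expected running time, and answer yes exactly when it has produced a confluent flow of congestion below $a\ell$. This is a bounded-error algorithm running in time $2^{o(n_0)}$.

On yes-instances $C\le4n_0^2$, so $C^{1/2-\varepsilon}=O(n_0^{1-2\varepsilon})=o(\ell)$. This proves the first assertion. For large $n_0$, the yes-instances also satisfy
$$C\le4\ell^{\,1+1/(1-\varepsilon/2)}\le(\log k)^{2+\varepsilon},$$
which proves the second. ■
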